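\documentclass[11pt,fleqn]{article}
\usepackage{fullpage,amsthm,amssymb,amsmath,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cut}{cut}

\title{The Randomness Complexity of Sketching Graph Cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Up to logarithmic factors, a sketch that $(1+\eps)$-approximates all cuts of an $n$-vertex graph has size $n/\eps^2$, whereas a randomized sketch that is likely to be right on each fixed cut has size $n/\eps$. We ask how much randomness this saving requires.

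We show that every weighted graph has a list of $\lceil 1/\eps\rceil$ reweighted subgraphs, with $O(n/\eps)$ edges each, such that on \emph{every} cut, and more generally on every Laplacian quadratic form, the root-mean-square relative error over the list is at most $\eps$. A random member of the list is an optimal ``for each'' sparsifier, and the average of the list is an optimal ``for all'' sparsifier. This strengthens the theorem of Batson, Spielman and Srivastava.

More generally, we prove that for $n^{-0.49}\le\eps\le1/200$, the optimal number of edges with $r$ random bits and failure probability $\delta\le1/10$ is
\[
 \Theta\Big(\frac{n}{\eps^2(1+\delta 2^r)}+\frac n\eps\min\Big\{\sqrt{\log(1/\delta)},\frac1\eps\Big\}\Big).
\]
The lower bound also holds for the number of bits in an arbitrary data structure. Thus, at constant $\delta$, each random bit halves the sketch until $\log_2(1/\eps)$ bits have been used, and further bits gain only a constant factor.
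\end{abstract}

\section{Introduction}

The cut sparsifiers of Bencz\'ur and Karger~\cite{BK96} compress a weighted graph $G=(V,E,w)$ on $n$ vertices into a sparse reweighted subgraph in which all cuts keep their weight up to a factor $1\pm\eps$. Batson, Spielman and Srivastava~\cite{BSS12} showed that $O(n/\eps^2)$ edges suffice, even to preserve the whole quadratic form $x^TL_Gx$ of the Laplacian.

Andoni, Krauthgamer and Woodruff~\cite{AKW14} (see also~\cite{ACK16}) discovered that the dependence on $\eps$ is decided by the order of quantifiers. A ``for all'' sketch, which is right on all cuts at once, needs $\Omega(n/\eps^2)$ bits; Carlson, Kolla, Srivastava and Trevisan~\cite{CKST19} later raised this to $\Omega(n\log n/\eps^2)$ for $\eps=\omega(n^{-1/4})$. In contrast, a ``for each'' sketch, which is right on any fixed cut with probability $9/10$, needs only $\tilde\Theta(n/\eps)$ bits. The upper bound was extended to quadratic forms by Jambulapati and Sidford~\cite{JS18}. Chu et al.~\cite{CGP18} showed that the sketch can be a reweighted subgraph, and faster or sparser constructions followed~\cite{JSS24,LWZ24}. A similar gap separates deterministic from randomized streaming algorithms for minimum cut~\cite{DGL24}.

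The saving is due entirely to randomness, since the two guarantees coincide for a deterministic sketch. How much randomness does it take? A sketch that uses $r$ random bits is a list of $2^r$ deterministic summaries, most of which are right on any given cut. Sampling as in Newman's theorem~\cite{New91}, with a union bound over the $2^n$ cuts, gives a list of length $O(n)$. Such a list is longer to write down than the graph itself. On the other hand, the whole list is a ``for all'' sketch, so summaries of size about $n/\eps$ must number at least about $1/\eps$. For this bound to be attained, an optimal ``for all'' sketch would have to split, with nothing wasted, into optimal ``for each'' sketches. We show that this is possible for every graph. We are not aware of earlier work on the question.

\subsection{Our Contribution}

Write $\cut_G(S)=w(S,\bar S)$. An \emph{$(\eps,\delta,r)$-sketch} consists of a sketching map and an estimation map, which are deterministic except for a shared uniform seed in $\{0,1\}^r$. For every $G$ and $S$, the estimate computed from $S$, the seed and the sketch of $G$ must lie in $(1\pm\eps)\cut_G(S)$ with probability at least $1-\delta$. The sketch is \emph{graphical} if it is a nonnegatively weighted graph $H$ on $V$ and the estimate is $\cut_H(S)$. We assume $0<\delta\le 1/10$ throughout, and define
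\begin{equation}\label{eq:star}
 s^*=\frac{n}{\eps^2(1+\delta 2^r)}+\frac n\eps\min\Big\{\sqrt{\ln(1/\delta)},\frac1\eps\Big\}.
\end{equation}

\paragraph{Lower Bound.}
For $n^{-0.49}\le\eps\le1/200$, every $(\eps,\delta,r)$-sketch needs $\Omega(s^*)$ bits, and every graphical one needs $\Omega(s^*)$ edges (Theorems~\ref{thm:bits} and~\ref{thm:edges}). The two lower bounds of~\cite{AKW14} are the extreme cases of~\eqref{eq:star}.

\paragraph{Upper Bound.}
Our main result is that $O(s^*)$ edges suffice, for arbitrary edge weights and for all quadratic forms (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). Its central case is the following. For every $k$, every graph $G$ has reweighted subgraphs $H_1,\dots,H_k$, each with $O(kn)$ edges, such that
\begin{equation}\label{eq:rms}
 \forall x\in\R^V,\qquad
 \Big(\frac1k\sum_{i=1}^k\big(x^TL_{H_i}x-x^TL_Gx\big)^2\Big)^{1/2}\le\frac1k\,x^TL_Gx .
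\end{equation}
Take $\eps=1/k$. By Markov's inequality, a random $H_i$ is a ``for each'' sketch with error $O(\eps)$ and $O(n/\eps)$ edges. It remains one when the query is chosen with full knowledge of the list. By Cauchy--Schwarz, the average of the $H_i$ is a $(1\pm\eps)$-spectral sparsifier with $O(n/\eps^2)$ edges, so~\eqref{eq:rms} contains the bound of~\cite{BSS12}. A single graph with $O(n/\eps)$ edges may be forced to err by $\Omega(\sqrt\eps)$ on some cut~\cite{AKW14}. By~\eqref{eq:rms}, the graphs can be chosen so that on each cut only $O(1)$ of them err by that much.

The general bound also determines the price of confidence. Taking the median of independent copies multiplies the size by $\log(1/\delta)$, while the right factor is $\sqrt{\log(1/\delta)}$. For instance, in the distributed minimum cut protocol of~\cite{AKW14} with polynomially many servers, each server needs to send only $O(n\sqrt{\log n}/\eps)$ edges.

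The closest earlier upper bound is by Lau, Wang and Zhou~\cite{LWZ24}. Given an unweighted graph and a set $\mathcal K$ of query vectors \emph{known in advance}, they deterministically find a sparsifier for these queries with $O(\eps^{-1}n\log^3n\cdot\max\{1,\sqrt{\log(|\mathcal K|/n)}\})$ edges. A square root of a logarithm thus already appears in their work, but their result gives no short list that serves all queries.

Our bounds concern size and allow the sketching map unlimited time. We do find the list $H_1,\dots,H_k$ in time polynomial in $n$ and $k$, but that algorithm is randomized, and we do not know how to derandomize it. For polynomially bounded integer weights an edge costs $O(\log n)$ bits. Our bounds in bits are then tight when the first term of~\eqref{eq:star} dominates, and are within a factor $O(\log n)$ otherwise.

\subsection{Techniques}

\paragraph{Lower Bound.}
If at most $f$ seeds fail on each cut, then the median over any $2f+1$ seeds never fails. Together with a packing bound in the style of~\cite{CKST19}, this gives the first term of~\eqref{eq:star}. For the second term we localize the exhaustive search of~\cite{AKW14}. With constant probability, a sketch is right on all subsets of a given set of $2\ell\approx\log(1/\delta)$ vertices. In a graph of degree $d$, these answers determine an $\ell\times\ell$ piece of the adjacency matrix up to $O(\eps\ell d)$ in cut norm. Substantially different pieces are $\Omega(\ell^{3/2})$ apart, so the piece can be decoded as long as $d\ll\sqrt\ell/\eps$.

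\paragraph{Upper Bound.}
As in Reis and Rothvoss~\cite{RR20}, we repeatedly delete a constant fraction of the edges by a partial coloring. We do so in all $k$ graphs at once. Let $\Delta_i$ be the normalized change in the $i$-th Laplacian in a round in which the graphs have about $n/\tau$ edges. The last rounds, where $\tau\approx1/k$, matter most. There, \eqref{eq:rms} asks that
\[
 \Big\|\sum_i a_i\Delta_i\Big\|=O(\sqrt\tau)\qquad\text{for every unit vector }a\in\R^k .
\]
This is the best possible bound for one matrix, and we need it for a net of $N=2^{O(k)}$ matrices.

Neither of the two usual tools gives this. The barrier method~\cite{BSS12,RR20,LWZ24} loses no logarithm, but applying it to the direct sum of our matrices multiplies the dimension by $N$. Moment bounds tolerate the net. Following Bansal, Jiang and Meka~\cite{BJM23}, we restrict the coloring to a subspace on which the random error matrix is ``intrinsically free''~\cite{BBH23}. A recent inequality of Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti and Wang~\cite{BKN26} then shows that the expected \emph{fraction} of eigenvalues above $C\sqrt\tau$ is $2^{-\Omega(1/\tau)}$. When $n$ is large, however, this does not exclude such eigenvalues, and one of them is enough to violate~\eqref{eq:rms}.

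Our main idea is to let the moments pay for the barrier. We run a random walk, in the spirit of~\cite{LM15}, with a barrier above each of the $N$ matrices. The barriers hold provided that the walk avoids the edges on which some resolvent is large. Ordinarily each matrix would rule out a constant fraction of the edges. But a resolvent can be large on an edge only because of outlying eigenvalues, and the moment bound says that these are exponentially rare. As a result, all $N$ matrices together rule out only a small fraction of the edges (Claim~\ref{cl:heavy}).

\section{Lower Bounds}

We treat arbitrary sketches and graphical sketches together. Fix $c=1/200$.

\begin{theorem}\label{thm:bits}
Let $n^{-1/2}\le\eps\le c$. The worst-case number of bits in an $(\eps,\delta,r)$-sketch for unweighted $n$-vertex graphs is
\[
 \Omega\Big(\frac{n\log(2\eps^2n)}{\eps^2(1+\delta 2^r)}+\frac n\eps\min\Big\{\sqrt{\ln(1/\delta)},\frac1\eps\Big\}\Big).
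\]
\end{theorem}

\begin{theorem}\label{thm:edges}
Let $n^{-0.49}\le\eps\le c$. The worst-case number of edges in a graphical $(\eps,\delta,r)$-sketch for unweighted $n$-vertex graphs is $\Omega(s^*)$, whether or not the sketch is a subgraph.
\end{theorem}

It suffices to prove each of the two terms separately. For disjoint $A,B\subset V$ we have
\begin{equation}\label{eq:polar}
 w(A,B)=\tfrac12\big(\cut(A)+\cut(B)-\cut(A\cup B)\big).
\end{equation}
Cut queries therefore approximate a bipartite adjacency matrix in the cut norm, which is defined by $\|M\|_\square=\max_{A,B}|\sum_{i\in A,j\in B}M_{ij}|$. We use the following standard estimate.

\begin{lemma}\label{lem:cutnorm}
If row $i$ of a real matrix $M$ has at least $m_i$ entries of absolute value at least $1$, where $m_i\le d$ for all $i$, then $\|M\|_\square\ge\sum_i m_i/(7\sqrt d)$.
\end{lemma}
\begin{proof}
For a uniform sign vector $y$, Khintchine's inequality gives $\EX\|My\|_1\ge\sum_i\sqrt{m_i/3}\ge\sum_im_i/\sqrt{3d}$. Also $\|My\|_1=x^TMy$ for a sign vector $x$, and $x^TMy\le4\|M\|_\square$.
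\end{proof}

\subsection{Few random bits}\label{sec:fewbits}

We first build a large family of graphs that cut queries can tell apart. Let $d=\lfloor c^2/\eps^2\rfloor$, $b=\lfloor n/(2d)\rfloor$ and $D=bd$. Then $b\ge\max\{16,2\eps^2n\}$ and $n/4\le D\le n/2$. Take $D$ left vertices, and $d$ groups of $b$ right vertices. A word in $[b]^{D\times d}$ describes a graph with $Dd$ edges, in which each left vertex has one neighbor in each group. The remaining vertices are isolated. A greedy choice gives a set $\mathcal F$ of words at pairwise Hamming distance at least $Dd/4$, with
\[
 |\mathcal F|\ge \frac{b^{Dd}}{2^{Dd}\,b^{Dd/4}}\ge b^{Dd/2},
 \qquad\text{so}\qquad \log|\mathcal F|=\Omega\big(\eps^{-2}n\log(2\eps^2n)\big).
\]
By Lemma~\ref{lem:cutnorm}, distinct graphs in $\mathcal F$ are at least $D\sqrt d/28$ apart in cut norm. If one function approximated all cuts of both within $1\pm2\eps$, their cuts would differ by at most $4\eps Dd$. By~\eqref{eq:polar} they would then be at most $6\eps Dd\le 6cD\sqrt d<D\sqrt d/28$ apart. Hence such a function determines the graph.

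Now let $f=\lfloor\delta2^r\rfloor$, and fix any $2f+1\le2^r$ seeds. On each cut at most $f$ of them fail, so the median of their estimates is right on all cuts. The $2f+1$ sketches of a graph in $\mathcal F$ thus determine it, and some sketch has $\Omega(\log|\mathcal F|/(2f+1))$ bits. This is the first term of Theorem~\ref{thm:bits}.

Suppose that the sketch is graphical with at most $s$ edges. Cap its weights at $n^2$ and round them down to multiples of $n^{-3}$. The result takes $O(s\log n)$ bits. A correctly estimated cut contains no capped edge, so its estimate drops by at most $1/n\le\eps$, and stays $0$ if it was $0$. Nonzero cuts of $G$ have weight at least $1$, so the estimate is still within $1\pm2\eps$. The previous paragraph gives $(2f+1)s\log n=\Omega(\log|\mathcal F|)$. For $\eps\ge n^{-0.49}$ we have $\log(2\eps^2n)=\Omega(\log n)$, which proves the first term of Theorem~\ref{thm:edges}.

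\subsection{Small failure probability}

Let $\ell$ be the largest integer with $4^\ell\delta\le0.4$ and $\ell\le c^2/\eps^2$. Then $\ell\ge1$ and $\ell=\Theta(\min\{\ln(1/\delta),\eps^{-2}\})$. Now let $d$ be the largest multiple of $\ell$ that is at most $c\sqrt\ell/\eps$. Since $\ell\le c\sqrt\ell/\eps$, we have $c\sqrt\ell/(2\eps)\le d\le n/2$. Our goal is a bound of $\Omega(nd)$.

Let $G_0$ consist of $\lfloor n/(2d)\rfloor$ disjoint copies of $K_{d,d}$, plus isolated vertices. It has at least $nd/4$ edges. Split each side of each copy into groups of $\ell$ vertices. This partitions the edges into $\ell\times\ell$ \emph{tiles}. Given a subgraph $G$ of $G_0$ and its sketch, call a tile \emph{good} if the estimate is right for all $4^\ell$ subsets of its vertices. Each tile is good with probability at least $0.6$. Degrees are at most $d$, so for a good tile, \eqref{eq:polar} gives $w(A,B)$ for all subsets $A,B$ of its two sides with additive error at most
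\begin{equation}\label{eq:tile}
 2\eps\ell d\le2c\ell^{3/2}.
\end{equation}

For a graphical sketch $H$, take $G=G_0$. Identity~\eqref{eq:polar} also holds in $H$, so on a good tile the weight matrix of $H$ is within $2c\ell^{3/2}$ of the all-ones matrix in cut norm. By Lemma~\ref{lem:cutnorm}, it has at most $14c\ell^2\le\ell^2/2$ zero entries. The expected number of edges of $H$ is therefore $\Omega(nd)$, which completes the proof of Theorem~\ref{thm:edges}.

For an arbitrary sketch, the Gilbert--Varshamov bound gives a code $\mathcal C\subseteq\{0,1\}^{\ell\times\ell}$ with distance at least $\ell^2/4$, with $|\mathcal C|\ge2$ and $\log|\mathcal C|=\Omega(\ell^2)$. Form $G$ by placing an independent uniform codeword in each tile. By Lemma~\ref{lem:cutnorm}, codewords are at least $\ell^{3/2}/28>4c\ell^{3/2}$ apart in cut norm. By~\eqref{eq:tile}, each tile can thus be decoded with probability at least $0.6$. Fano's inequality shows that, given the seed, the sketch has mutual information $\Omega(\log|\mathcal C|)$ with each tile. The tiles are independent, so the entropy of the sketch is at least the sum of these quantities, which is $\Omega(nd)$. This completes the proof of Theorem~\ref{thm:bits}.

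\section{Sketching Graph Cuts with Few Random Bits}\label{sec:UB}

The next theorem bounds the $t$ largest errors in a list of $k$ graphs. Inequality~\eqref{eq:rms} is the case $t=k=1/\eps$.

\begin{theorem}\label{thm:main}
Let $G$ be a weighted graph on $n$ vertices, let $0<\eps\le1$, and let $1\le t\le k$ be integers with $t\le1/\eps^2$. There are reweighted subgraphs $H_1,\dots,H_k$ of $G$, each with
\[
 O\Big(\frac{n}{t\eps^2}+\frac n\eps\sqrt{\ln(ek/t)}\Big)
\]
edges, such that for every $x\in\R^V$ and every $J\subseteq[k]$ of size $t$,
\[
 \frac1t\sum_{i\in J}\big(x^TL_{H_i}x-x^TL_Gx\big)^2\le\eps^2\,(x^TL_Gx)^2 .
\]
A randomized algorithm finds such graphs with probability at least $1-1/n$, in expected time polynomial in $n$ and $k$.\footnote{We assume exact real arithmetic and count an eigendecomposition as a polynomial-time operation.}
\end{theorem}

\begin{corollary}\label{cor:main}
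For all $0<\eps\le1$ and $r\ge0$, weighted graphs have a graphical $(\eps,\delta,r)$-sketch with $O(s^*)$ edges. Its guarantee holds for every query $x^TL_Gx$.
\end{corollary}
\begin{proof}
If $\ln(1/\delta)\ge1/\eps^2$, use $k=t=1$. Otherwise, let $k\le2^r$ be the largest power of two for which $t=\lfloor\delta k\rfloor+1$ is at most $1/\eps^2$. For each graph fix one list as in Theorem~\ref{thm:main}, and let the seed choose a uniform member of it. On any $x$, at most $t-1\le\delta k$ members have relative error above $\eps$.

For the size, note that $k/t\le1/\delta$. If $k=2^r$, then $t\ge(1+\delta2^r)/2$. If $k<2^r$, then $2t\ge\lfloor2\delta k\rfloor+1>1/\eps^2$, so $n/(t\eps^2)\le2n$. In both cases the size is $O(s^*)$.
\end{proof}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. For a tuple $\Delta=(\Delta_1,\dots,\Delta_k)$ of symmetric $n\times n$ matrices, define
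\[
 \|\Delta\|_{(t)}=\max_{|x|=1}\ \max_{J\subseteq[k],\,|J|=t}\Big(\sum_{i\in J}(x^T\Delta_ix)^2\Big)^{1/2}.
\]
This is a norm. It is at least $\max_i\|\Delta_i\|$, and it is unchanged when any $\Delta_i$ is negated. Put $\Lambda=t\ln(ek/t)$. We derive Theorem~\ref{thm:main} from the following lemma, which is proved in Section~\ref{sec:color}.

\begin{lemma}\label{lem:color}
Let $q\ge8$ be an integer and let $\tau=2n/q$. For $i\in[k]$ and $e\in[q]$, let $v_{ie}\in\R^n$ satisfy $|v_{ie}|^2\le\tau$, and suppose that $\sum_ev_{ie}v_{ie}^T\preceq2I$ for each $i$. Write $A_i(y)=\sum_ey_ev_{ie}v_{ie}^T$. Then there are $z_1,\dots,z_k\in[-1,1]^q$, each with at least $q/8$ coordinates equal to $-1$, such that
\[
 \big\|(A_1(z_1),\dots,A_k(z_k))\big\|_{(t)}\le C_0\big(\sqrt\tau+\tau\sqrt\Lambda\big),
\]
where $C_0$ is an absolute constant.
\end{lemma}

\subsection{Construction}

For an edge $e$ with signed incidence vector $b_e$, let $v_e=\sqrt{w_e}\,L_G^{\dagger/2}b_e$, so that $\sum_ev_ev_e^T\preceq I$. The graph $H_i$ gives $e$ the weight $y_{ie}w_e$, where initially $y_{ie}=1$. Let
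\[
 \Delta_i=\sum_e(y_{ie}-1)v_ev_e^T,\qquad m^*=C\Big(\frac n{t\eps^2}+\frac n\eps\sqrt{\ln(ek/t)}\Big),
\]
for a large constant $C\ge32$. As long as the largest number $m$ of edges in any $H_i$ exceeds $m^*$, perform the following round.
\begin{enumerate}
\item Set $q=\lfloor m/3\rfloor$. Since $m>32$, we have $q\ge m/4\ge8$.
\item If $H_i$ has at least $2q$ edges, let $v_{i1},\dots,v_{iq}$ be the $q$ shortest of the vectors $\sqrt{y_{ie}}\,v_e$ over its edges. Otherwise let them be zero, and leave $H_i$ unchanged in this round.
\item Apply Lemma~\ref{lem:color}, and multiply the weight of each selected edge by $1+z_{ie}$, where $z_{ie}$ is its coordinate in $z_i$. Discard edges of weight zero.
\end{enumerate}

\subsection{Size and Correctness Guarantees}

We show by induction on the rounds that $\|\Delta\|_{(t)}\le\eps\sqrt t$. Suppose that this holds at the start of a round. Since $\eps\sqrt t\le1$, we have $\sum_ey_{ie}v_ev_e^T\preceq2I$ for every $i$. Taking traces, the squared lengths of the vectors $\sqrt{y_{ie}}\,v_e$ sum to at most $2n$. Each selected vector therefore has squared length at most $2n/q=\tau\le8n/m$, and Lemma~\ref{lem:color} applies.

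After the round, every graph has at most $\max\{m-q/8,2q\}\le\frac{31}{32}m$ edges, and $\Delta_i$ has changed by $A_i(z_i)$. The values of $m$ in the rounds so far decrease geometrically and all exceed $m^*$. By the triangle inequality,
\[
 \|\Delta\|_{(t)}\le\sum_{\text{rounds}}C_0\Big(\sqrt{\frac{8n}m}+\frac{8n}m\sqrt\Lambda\Big)
 \le C_1\Big(\sqrt{\frac n{m^*}}+\frac n{m^*}\sqrt\Lambda\Big)
 \le C_1\Big(\frac1{\sqrt C}+\frac1C\Big)\eps\sqrt t ,
\]
with $C_1$ absolute. For large $C$ this completes the induction.

At the end each $H_i$ has at most $m^*$ edges. For $x\in\R^V$, the vector $x'=L_G^{1/2}x$ satisfies $|x'|^2=x^TL_Gx$ and $x'^T\Delta_ix'=x^TL_{H_i}x-x^TL_Gx$. This proves Theorem~\ref{thm:main}, except for the running time, which is treated in Section~\ref{sec:time}.

\section{Simultaneous Partial Coloring}\label{sec:color}

We now prove Lemma~\ref{lem:color}. We view $z=(z_1,\dots,z_k)$ as a vector in $\R^{kq}$ with $k$ \emph{blocks}.

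\subsection{Construction}

\paragraph{The net.}
Let $\calN$ consist of the unit vectors $b/|b|$, where $b\in\mathbb Z^k\setminus\{0\}$ has at most $t$ nonzero entries and $\|b\|_1\le2t$. Its size is at most $\binom kt2^t\binom{3t}t\le N$, where $N=\binom kt16^t$. For $a\in\calN$ let
\[
 X_a(z)=\sum_{i=1}^ka_iA_i(z_i).
\]
Every $y\ne0$ with at most $t$ nonzero entries satisfies $\ip ay\ge|y|/2$ for some $a\in\calN$. To see this, scale $y$ to length $\frac32\sqrt t$ and round it to a nearest integer vector $b$. Then $|b-y|\le\frac12\sqrt t$, so $0<|b|\le2\sqrt t$ and $\ip by\ge\sqrt t\,|y|$. Applying this to the restriction of $(x^TA_i(z_i)x)_i$ to $J$ gives
\begin{equation}\label{eq:net}
 \big\|(A_1(z_1),\dots,A_k(z_k))\big\|_{(t)}\le2\max_{a\in\calN}\lambda_{\max}(X_a(z)).
\end{equation}

\paragraph{The subspace.}
This step follows~\cite{BJM23}. The quadratic form $y\mapsto\|A_i(y)\|_F^2$ on $\R^q$ has trace $\sum_e|v_{ie}|^4\le q\tau^2$. Let $\calU_i$ be the span of its eigenvectors with eigenvalue at most $4\tau^2$. Then
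\begin{equation}\label{eq:U}
 \dim\calU_i\ge\tfrac34q,\qquad \|A_i(y)\|_F\le2\tau|y|\quad\text{for all }y\in\calU_i .
\end{equation}
Let $\calU=\calU_1\oplus\dots\oplus\calU_k$.

\paragraph{The barriers.}
Set
\[
 p=\lceil\log_2(24N)\rceil,\qquad \rho=2\sqrt{2\tau+4p\tau^2},\qquad u=12\rho .
\]
Then $p=O(\Lambda)$, so $u=O(\sqrt\tau+\tau\sqrt\Lambda)$. We will also use $u^2\ge48\tau\ge1/q$. Time $\theta$ runs from $0$ to $4$, during which the barrier rises from $u$ to $2u$. Define
\[
 R_a=\big((1+\theta/4)uI-X_a(z)\big)^{-1},\qquad
 \Phi(z,\theta)=\frac{u^2}{Nn}\sum_{a\in\calN}\tr R_a^2 .
\]
A state $(z,\theta)$ is \emph{legal} if $X_a(z)\prec(1+\theta/4)uI$ for all $a\in\calN$. In a legal state, call the coordinate $(i,e)$ \emph{heavy} if $v_{ie}^TR_av_{ie}>4\tau/u$ for some $a\in\calN$.

\paragraph{The walk.}
Let $h\le1/(kq^2)$ be a small step length, fixed in Claim~\ref{cl:Phi}, such that $4/h$ is an integer. Put $\beta=\sqrt{hq}$. A coordinate is \emph{frozen} if $|z_{ie}|\ge1-\beta$, and a block is \emph{finished} if it has at least $q/4$ frozen coordinates. Start at $(z,\theta)=(0,0)$ and repeat the following until $\theta=4$.
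\begin{enumerate}
\item If $\Phi>6$, or if some block has more than $q/8$ heavy coordinates, abort.
\item For a finished block let $\calW_i=\{0\}$. For any other block, let $\calW_i$ consist of the vectors in $\calU_i$ that are orthogonal to $z_i$ and vanish on all frozen and all currently heavy coordinates.
\item Let $\mathcal B$ be the union of orthonormal bases of the $\calW_i$. With independent uniform signs $\xi_b$, add $\zeta=\sqrt h\sum_{b\in\mathcal B}\xi_bb$ to $z$, and add $h$ to $\theta$.
\end{enumerate}
Moving orthogonally to $z_i$, as in~\cite{PV23,LWZ24}, makes the progress of every block deterministic.

\subsection{Accuracy Guarantee}

The analysis uses a second potential, which the walk never computes. For a standard Gaussian vector $g$ in $\calU$, let
\[
 \Psi(z,\theta)=\frac1{Nn}\sum_{a\in\calN}\EX_g\tr\Big[\Big(\frac4u\,X_a\big(z+\sqrt{\pi(4-\theta)/2}\;g\big)\Big)^{2p}\Big].
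\]
The map $X\mapsto\tr X^{2p}$ is convex on symmetric matrices, so $\Psi$ is convex in $z$. Let $K(z)$ be the total number of eigenvalues above $u/2$ among the matrices $X_a(z)$, $a\in\calN$. Jensen's inequality gives
\begin{equation}\label{eq:count}
 K(z)\le4^{-p}Nn\,\Psi(z,\theta).
\end{equation}
We need three claims, whose proofs follow that of the lemma.

\begin{claim}\label{cl:heavy}
In a legal state with $\Phi+\Psi\le6$, every block has at most $q/8$ heavy coordinates.
\end{claim}

\begin{claim}\label{cl:Phi}
One can choose $h$, with $1/h$ polynomial in $N,n,k,q$, so that every step from a legal state with $\Phi\le6$ leads to a legal state and increases $\Phi$ by at most $h/4$ in expectation.
\end{claim}

\begin{claim}\label{cl:Psi}
We have $\Psi(0,0)\le1$. For any orthonormal set $\mathcal B\subset\calU$, the move in Step~3 does not increase $\Psi$ in expectation.
\end{claim}

\begin{proof}[Proof of Lemma~\ref{lem:color}]
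Initially $\Phi\le1$ and $\Psi\le1$, and there are at most $4/h$ steps. By Claims~\ref{cl:Phi} and~\ref{cl:Psi}, all states are legal, and the expectation of $\Phi+\Psi$ when the walk stops is at most $3$. By Claim~\ref{cl:heavy}, an abort implies $\Phi+\Psi>6$. Thus the walk reaches $\theta=4$ with probability at least $1/2$. Consider such a run.

A step changes each coordinate by at most $\beta$ and leaves frozen coordinates alone, so $z$ stays in $[-1,1]^{kq}$. While block $i$ is unfinished,
\[
 \dim\calW_i\ge\tfrac34q-1-\tfrac14q-\tfrac18q\ge\tfrac14q ,
\]
and each step increases $|z_i|^2$ by exactly $h\dim\calW_i\ge hq/4$. A block that is unfinished before each of the $4/h$ steps therefore ends with $|z_i|^2\ge q$, so that all its coordinates are $\pm1$. Hence every block is finished at the end.

The final state is legal, so $X_a(z)\prec2uI$ for all $a$, and the norm in~\eqref{eq:net} is at most $4u$. Round each frozen coordinate to its sign. This changes each $A_i(z_i)$ by at most $2\beta$ in operator norm, and so changes the norm in~\eqref{eq:net} by at most $2\beta\sqrt t\le2/\sqrt q\le2u$. Each block now has at least $q/4$ coordinates in $\{-1,1\}$. Negate the block if fewer than half of these are $-1$, which does not affect the norm. The final norm is at most $6u=O(\sqrt\tau+\tau\sqrt\Lambda)$.
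\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:heavy}]
Let $R_a^+$ be the part of $R_a$ on the eigenspaces of $X_a(z)$ with eigenvalue above $u/2$. The other eigenvalues of $R_a$ are at most $2/u$, so $R_a\preceq(2/u)I+R_a^+$. The ranks of the $R_a^+$ sum to $K(z)$. By Cauchy--Schwarz and~\eqref{eq:count},
\[
 \sum_a\tr R_a^+\le\Big(K(z)\sum_a\tr R_a^2\Big)^{1/2}
 \le\Big(\frac{6Nn}{4^p}\cdot\frac{6Nn}{u^2}\Big)^{1/2}
 =\frac{6Nn}{2^pu}\le\frac n{4u}.
\]
Since $|v_{ie}|^2\le\tau$, a heavy coordinate has $\sum_av_{ie}^TR_a^+v_{ie}>2\tau/u$. On the other hand, for each $i$,
\[
 \sum_e\sum_av_{ie}^TR_a^+v_{ie}\le2\sum_a\tr R_a^+\le\frac n{2u}.
\]
So block $i$ has at most $n/(4\tau)=q/8$ heavy coordinates.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:Phi}]
Fix $a$ and write $R=R_a$. The step replaces $R$ by $R'=(R^{-1}-D)^{-1}$, where $D=X_a(\zeta)-(uh/4)I$. From $\Phi\le6$ we get $u\|R\|\le\sqrt{6Nn}$. Also $\|X_a(\zeta)\|\le2\beta\sqrt k$ and $u\ge1/\sqrt q$, so
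\[
 \|R\|\,\|D\|\le\eta,\qquad\text{where }\eta=3q\sqrt{6Nnkh}.
\]
Take $h$ small enough that $\eta\le1/2$. Then $R^{-1}-D\succ0$, so the new state is legal. Expanding $R'=\sum_{j\ge0}(RD)^jR$ gives
\[
 \tr R'^2=\tr R^2+2\tr(R^3D)+Q(D)+O(n\|R\|^2\eta^3),
\]
where $Q(D)=2\tr(R^3DRD)+\tr(R^2DR^2D)$. Since the signs are independent and have mean zero,
\begin{equation}\label{eq:drift}
 \EX\tr R'^2-\tr R^2=h\Big(\sum_{b\in\mathcal B}Q(X_a(b))-\frac u2\tr R^3\Big)+O\big(u^2h^2\tr R^4+n\|R\|^2\eta^3\big).
\end{equation}

We show that the first term on the right is at most $0$. The quadratic form $b\mapsto Q(X_a(b))$ is positive semidefinite, because $Q(D)=2\|R^{3/2}DR^{1/2}\|_F^2+\|RDR\|_F^2$. The orthonormal set $\mathcal B$ is supported on coordinates that are not heavy. The sum over $\mathcal B$ is therefore at most the trace of the form on those coordinates. For such a coordinate $(i,e)$, with $v=v_{ie}$, Cauchy--Schwarz gives $(v^TR^2v)^2\le(v^TRv)(v^TR^3v)$, and hence
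\[
 Q(a_ivv^T)\le3a_i^2(v^TRv)(v^TR^3v)\le\frac{12\tau}u\,a_i^2\,v^TR^3v .
\]
Now use $\sum_ev_{ie}v_{ie}^T\preceq2I$, $|a|=1$ and $u^2\ge48\tau$ to obtain
\[
 \sum_{b\in\mathcal B}Q(X_a(b))\le\frac{24\tau}u\tr R^3\le\frac u2\tr R^3 .
\]

Finally, sum~\eqref{eq:drift} over $a$ and multiply by $u^2/(Nn)$. Since $u\|R\|\le\sqrt{6Nn}$, the error terms total at most $h^{3/2}$ times a polynomial in $N,n,k,q$. This is at most $h/4$ for a suitable inverse-polynomial $h$.
\end{proof}

The last claim rests on the following moment bound. It is a form of the strengthened noncommutative Khintchine inequality of Bandeira et al.~\cite{BKN26}. To keep the paper self-contained, Section~\ref{sec:moment} proves the version that we use.

\begin{lemma}\label{lem:moment}
Let $B_1,B_2,\dots$ be finitely many real symmetric $n\times n$ matrices such that $\sum_jB_j^2\preceq\sigma^2I$ and $\|\sum_jy_jB_j\|_F\le\nu|y|$ for all $y$. Let $X=\sum_jg_jB_j$, with independent standard Gaussians $g_j$. Then for every integer $p\ge1$,
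\[
 \EX\tr X^{2p}\le n\big(2\sqrt{\sigma^2+p\nu^2}\big)^{2p}.
\]
\end{lemma}

\begin{proof}[Proof of Claim~\ref{cl:Psi}]
The matrix $X_a(g)$ has the form in Lemma~\ref{lem:moment}, with coefficients $a_iA_i(b)$, where $b$ runs over an orthonormal basis of each $\calU_i$. The sum of $A_i(b)^2$ over an orthonormal basis of all of $\R^q$ does not depend on the basis, and equals $\sum_e|v_{ie}|^2v_{ie}v_{ie}^T\preceq2\tau I$. So we may take $\sigma^2=2\tau$. By~\eqref{eq:U}, every $y\in\calU$ has $\|X_a(y)\|_F\le2\tau\sum_i|a_i||y_i|\le2\tau|y|$, so we may take $\nu=2\tau$. Thus $\EX\tr X_a(g)^{2p}\le n\rho^{2p}$, and $\Psi(0,0)\le(4\sqrt{2\pi}\,\rho/u)^{2p}\le1$.

For the second statement, let $g'$ be a fresh standard Gaussian in $\calU$, and realize the signs as $\xi_b=\operatorname{sign}\ip{g'}b$. Then $\EX[\sqrt{\pi h/2}\,g'\mid\xi]=\zeta$. By convexity, and because the variances of independent Gaussians add,
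\[
 \EX\,\Psi(z+\zeta,\theta+h)\le\EX\,\Psi\big(z+\sqrt{\pi h/2}\,g',\theta+h\big)=\Psi(z,\theta).\qedhere
\]
\end{proof}

\subsection{The Gaussian Moment Bound}\label{sec:moment}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
We use the Fock space viewpoint of~\cite{BKN26}, in the language of polynomials. Give the $\R^n$-valued polynomials in $g$ the norm $\|F\|_2^2=\EX|F(g)|^2$. The adjoint of $\partial_j$ is $\partial_j^*=g_j-\partial_j$, and $\partial_i\partial_j^*=\partial_j^*\partial_i+\mathbf 1_{i=j}$. Multiplication by $X$ is the sum of $X_+=\sum_jB_j\partial_j^*$ and its adjoint $X_-=\sum_jB_j\partial_j$. The commutation rule gives
\[
 \|X_+F\|_2^2=\sum_j\|B_jF\|_2^2+\EX\sum_{i,j}\ip{B_i\,\partial_jF}{B_j\,\partial_iF}.
\]
The first sum is at most $\sigma^2\|F\|_2^2$. For the second, fix $g$, and put $y_i=\partial_iF(g)$ and $T_{abc}=\sum_iB_i(a,b)\,y_i(c)$ for $a,b,c\in[n]$. Then
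\[
 \sum_{i,j}\ip{B_iy_j}{B_jy_i}=\sum_{a,b,c}T_{abc}T_{acb}\le\sum_{a,b,c}T_{abc}^2
 =\sum_c\Big\|\sum_iy_i(c)B_i\Big\|_F^2\le\nu^2\sum_i|y_i|^2 .
\]
If $F$ has degree at most $p$, its Hermite expansion shows that $\sum_i\|\partial_iF\|_2^2\le p\|F\|_2^2$. Hence $\|X_+F\|_2\le\kappa\|F\|_2$, where $\kappa=\sqrt{\sigma^2+p\nu^2}$. The polynomial $X_-F$ also has degree at most $p$, so
\[
 \|X_-F\|_2^2=\EX\ip F{X_+X_-F}\le\kappa\|F\|_2\|X_-F\|_2 .
\]
Therefore $\|XF\|_2\le2\kappa\|F\|_2$. Applying this $p$ times, starting from a constant unit vector $x$, gives $\EX|X^px|^2\le(2\kappa)^{2p}$. Summing over an orthonormal basis of $\R^n$ proves the lemma.
\end{proof}

\subsection{Running Time}\label{sec:time}

The construction of Section~\ref{sec:UB} starts with at most $n^2$ edges, so it has at most $64\ln n$ rounds. The only obstacle to polynomial time is the size of the net, and we distinguish two cases.

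If $N<n^3$, we list $\calN$ and run the walk as described, restarting it when it aborts. A run takes polynomial time, and a run that does not abort is correct. The expected number of runs in a round is at most $2$.

If $N\ge n^3$, the barriers are not needed. We run the walk with $h=1/(kq^2)$, skip Step~1, and declare no coordinate heavy. This never looks at $\calN$, and all blocks finish as before. Claim~\ref{cl:Psi} still applies, so by~\eqref{eq:count} the final $z$ satisfies
\[
 \Pr[K(z)\ge1]\le4^{-p}Nn\le\frac n{576N}\le\frac1{576n^2}.
\]
If $K(z)=0$, then $X_a(z)\preceq(u/2)I$ for all $a$, and the proof of Lemma~\ref{lem:color} ends as before. The algorithm halts with failure if the hypotheses of the lemma are ever violated, which can happen only after an unsuccessful round. By a union bound, all rounds succeed with probability at least $1-1/n$. This completes the proof of Theorem~\ref{thm:main}.

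\end{document}
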